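\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Epidemic Source Detection in Slowly Growing Contact Networks: A Tight Bound, and Regular Graphs of Nearly Quadratic Growth with Bounded Confidence Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how well a uniformly random source of a susceptible-infected epidemic can be found from one snapshot of $n$ infected vertices in a known finite graph. If the degrees are bounded, balls of radius $r$ have $O(r^\alpha)$ vertices and some vertex is still healthy, we prove that every estimator is correct with probability $O(n^{1/2-1/\alpha})$. For each $1<\alpha<2$ and each large $n$, we construct a $3$-regular graph that attains this order. We also construct $3$-regular graphs whose balls have only $O(r^2\ln^{2+\varepsilon}r)$ vertices, on which a linear-time message-passing algorithm returns a confidence set of bounded size until half of the graph is infected. Two is therefore the infimum of the growth exponents that permit detection with constant probability. On the latter graphs, the statistical distance center of Yu, Tan and Fu misses the source by $n^{1/2-o(1)}$ hops with probability close to one.
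\end{abstract}

\section{Introduction}

A contact tracer who looks for the origin of an outbreak often has little more than a list of infected people and a map of their contacts. Physical contact is constrained by geography, so the number of people within $r$ contacts of a person may grow like a power of $r$, as in a grid. Such a network is finite and has many cycles. Infection fronts that leave the source in different directions can meet again and erase each other's record of where they began. This raises a basic question: \emph{how fast must a finite contact network grow if a late snapshot is still to reveal the source?}

Shah and Zaman \cite{who} formulated source detection as maximum likelihood (ML) estimation in the susceptible-infected ($\mathsf{SI}$) model. They showed that the detection probability is $O(t^{-1/2})$ at time $t$ on the line, and stays bounded away from zero on infinite regular trees of degree at least three. On these trees, Khim and Loh \cite{khim} obtained confidence sets of bounded size, and Addario-Berry et al.\ \cite{addario} determined how that size depends on the error probability. Trees of polynomial growth appear in \cite{who,random}, but under growth conditions centered at the true source, so those results do not concern a uniformly random source in a fixed graph. Dawkins, Li and Xu \cite{dawkins} constructed valid confidence sets on arbitrary graphs, with sizes that depend on the graph. For the trace of a simple random walk, Goenka, Keevash and Przyby{\l}owski \cite{goenka} recently showed that the start can be found with constant probability on lattices of dimension at least five, and not in dimension at most two.

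Our starting point is the work of Yu, Tan and Fu \cite{ytf} on finite regular graphs with cycles. They localize the ML estimator when the snapshot has one irregular vertex or one cycle. For many cycles they propose a weighted median, the \emph{statistical distance center}, and test it on grids, circulant graphs and contact tracing data. On a grid, its average error rises from $1.87$ to $4.23$ hops as $n$ goes from $150$ to $800$. Their results do not say how much accuracy is attainable on finite regular graphs of comparable growth, or how much a distance centrality can lose. We address both questions. Table~\ref{tab} summarizes the answers.

\begin{table*}
\caption{Results for a uniformly random source and $n$ infected vertices. Errors are in hops and hold with probability $1-\eta$, with constants depending on $\eta$. For growth $r^\alpha$ and $r^2$ the constructed graph depends on $n$ and $\eta$.}
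\label{tab}
\centering
\renewcommand\arraystretch{1.3}
\begin{tabular}{c|c|c|c}
Growth of balls & $r^\alpha$, $1<\alpha<2$ & $r^2$ & $r^2\ln^{2+\varepsilon}r$\\
\hline
ML detection probability, every bounded-degree graph & $O(n^{1/2-1/\alpha})$ & -- & --\\
\hline
ML detection probability, our $3$-regular graphs & $\Omega(n^{1/2-1/\alpha})$ & $\Omega(1/\ln n)$ & $\Omega(1)$\\
\hline
Error of Algorithm~\ref{algo} on these graphs & $O(n^{1/\alpha-1/2})$ & $O(\ln n)$ & $O(1)$\\
\hline
Error of the statistical distance center \cite{ytf} on these graphs & $\Omega(n^{1/\alpha})$ & $\Omega(\sqrt n)$ & $\Omega(\sqrt n/\ln^{1+\varepsilon/2}n)$
\end{tabular}
\end{table*}

\subsection{Our Contributions}
\begin{itemize}
\item On any finite connected graph of bounded degree with more than $n$ vertices, the ML detection probability is $O(\sqrt n/r)$ whenever all balls of radius $r$ have fewer than $n$ vertices (Theorem~\ref{thm:converse}).

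\item We construct $3$-regular graphs whose growth exceeds that of the grid by only a polylogarithmic factor, and on which a uniformly random source has confidence sets of bounded size (Theorem~\ref{thm:bounded}). An algorithm that knows the graph finds these sets in linear time.

\item With other parameters, the construction attains the bound of Theorem~\ref{thm:converse} up to a constant factor for every growth exponent $1<\alpha<2$ (Theorem~\ref{thm:tight}).

\item On all of these graphs, the statistical distance center and the Jordan center lose a factor of at least $n^{1/2-o(1)}$ in hop error against our algorithm (Theorem~\ref{thm:sdc}).
\end{itemize}

\section{Preliminaries on the Spreading Model}

Let $G$ be a finite connected graph with $N$ vertices and hop distance $d(\cdot,\cdot)$. The edges have independent exponential spreading times $\tau_e$ of mean one, which we also call weights. Let $T(v,z)$ be the least weight of a path from $v$ to $z$. If the source is $v$, then $z$ is infected at time $T(v,z)$. The snapshot $G_n$ is the subgraph induced by the first $n$ infected vertices, and $t_n(v)$ is the time of the $n$th infection. By memorylessness, each new infection crosses an edge chosen uniformly among those leaving the infected set. This is the model analyzed in \cite{ytf}.

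Write $P_v$ for the law of the infected set when the source is $v$, so that $P_v(G_n)$ is the likelihood $P(G_n|v)$. Unless stated otherwise, the source $v^\star$ is uniform on the vertices of $G$. An estimator sees $G$ and $G_n$, but no infection times. The ML estimator has the largest probability of being correct, namely
\begin{equation}\label{eq:pn}
p_n(G)=\frac1N\sum_{|S|=n}\max_v P_v(S).
\end{equation}
Suppose that a rule returns at most $q$ vertices, which include $v^\star$ with probability at least $1-\eta$. Picking one of them at random shows that
\begin{equation}\label{eq:list}
p_n(G)\ge(1-\eta)/q.
\end{equation}

\begin{definition}
A family of graphs has \emph{growth $O(f)$} if, for some constant $C$, every ball of radius $r\ge1$ in every member has at most $Cf(r)$ vertices.
\end{definition}

\begin{definition}\label{def:center}
A \emph{weighted distance center} is a vertex $v\in G_n$ that minimizes $\sum_{u\in G_n}w_u\,d(v,u)$, where the coefficients $w_u\in[1/2,1]$ may depend arbitrarily on $G$ and $G_n$. A \emph{Jordan center} \cite{zhu} minimizes $\max_{u\in G_n}d(v,u)$. In these two definitions, distances may be taken in $G_n$ or in $G$.
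\end{definition}

The statistical distance center of \cite{ytf} is the case $w_u=\mathcal C(u)/(\mathcal C(u)+1)$. Here $\mathcal C(u)$ is the length of a shortest cycle through $u$, taken to be $1$ at a leaf and $\infty$ at any other vertex on no cycle.

\section{Graphs with Slowly Growing Balls}

\subsection{Impact of Moving the Source on $P(G_n|v)$}

\begin{example}\label{ex:fronts}
This example is only a guide to the scaling. Suppose that the infection advances along $q$ disjoint paths for a time $t$, so that $n\approx qt$. Moving the source by one hop moves each front by about one hop. Each front fluctuates by $\sqrt t$, so an average over the fronts fluctuates by $\sqrt{t/q}\approx t/\sqrt n$. Neighboring sources should thus be hard to separate when $t\gg\sqrt n$.
\end{example}

The next lemma shows that no arrangement of cycles does better. We write $\|\cdot\|$ for total variation distance. All proofs are in the Appendix.

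\begin{lemma}\label{lem:tv}
For adjacent vertices $u,v$ of $G$, every $n\le N$ and every $t>0$,
\[
\|P_u-P_v\|\le\frac{7\sqrt n}{t}+\Pr(t_n(v)<t).
\]
\end{lemma}

The proof runs epidemics from $u$ and from $v$ on the same weights, and slows the first slightly so that the second engulfs it. Their union is nearly an $\mathsf{SI}$ epidemic from $u$, yet it ends as the epidemic from $v$. Small changes of measure are a known way to bound the fluctuations of a single passage time from below \cite{pp,chatterjee,elboim}, and two infections with different speeds are familiar from \cite{hp}. Here the two infections pass through each other, which lets us couple entire snapshots.

\subsection{A Bound for Every Estimator}

\begin{theorem}\label{thm:converse}
Let $G$ be connected with maximum degree $\Delta$, and let $n<N$. If $r\ge1$ is an integer such that every ball of radius $r$ has fewer than $n$ vertices, then
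\[
p_n(G)\le 40\Delta^2\,\frac{\sqrt n}{r}.
\]
In particular, bounded degree and growth $O(r^\alpha)$ imply $p_n(G)=O(n^{1/2-1/\alpha})$.
\end{theorem}

Remark: By \eqref{eq:list}, a confidence set then needs $\Omega(n^{1/\alpha-1/2})$ vertices. For $\alpha=1$ the rate agrees with that of the line in \cite{who}.

\section{Regular Graphs with Nested Cycles}\label{sec:construction}

To approach the scaling of Example~\ref{ex:fronts}, a typical source needs many long paths on which fronts advance without interfering. A slowly growing graph has no room to give each source its own paths. The paths must be shared, and the identity of the source must survive the sharing.

\begin{example}\label{ex:code}
Take several regions, numbered $x=0,1,\dots$, and two long outgoing paths. Join region $x$ to the start of the first path by a path of length $L$, and to the start of the second by a path of length $L+x\delta$. An epidemic from region $x$ has a lead of about $x\delta$ on the first outgoing path. It also runs back into the other regions, but too late to affect either front. The lead therefore records $x$ even after all the regions are fully infected.
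\end{example}

We repeat this device at every scale, and split the outgoing paths often enough to average out the noise.

\subsection{Construction}

Fix integers $\lambda\ge128$, $\Lambda$ and $H\ge1$, and a positive multiple $Q$ of $80\Lambda$. For $1\le j\le H$, fix an integer $a_j\in[256,\Lambda]$ and an even integer $b_j\in[2,\Lambda]$. Put $a_{H+1}=b_{H+1}=1$ and $a_0=b_{H+2}=0$. Let
\[
A_j=\prod_{i=1}^ja_i,\quad B_j=\prod_{i=1}^jb_i,\quad L_j=Q\lambda^j,\quad \delta_j=\frac{L_j}{8\Lambda}.
\]
Let $Y_j$ be the set of the $B_j$ words $y_1\cdots y_j$ with $0\le y_i<b_i$.

A \emph{hub} of level $j$ is a path whose vertices are, in order, $a_j$ \emph{entry ports} and $b_{j+1}$ \emph{exit ports}. Each kind is numbered from $0$. A \emph{cell} of level $j$ has $B_j$ \emph{top hubs} of level $j$, indexed by $Y_j$. A cell of level $0$ is a single hub. For $1\le j\le H+1$, a cell of level $j$ is built as follows.
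\begin{enumerate}
\item Take $a_j$ disjoint cells of level $j-1$, called its \emph{children} and numbered from $0$, and take $B_j$ new top hubs.
\item For each child $x$, each $y\in Y_{j-1}$ and each $0\le c<b_j$, join exit port $c$ of top hub $y$ of that child to entry port $x$ of the new hub $yc$. Use a new path, called a \emph{wire} of level $j$, whose number of edges is
\end{enumerate}
\begin{equation}\label{eq:length}
\ell_j(x,c)=L_j+\tfrac18L_j\one\{x\ne0\}+x\delta_j\one\{c\text{ odd}\}.
\end{equation}
Thus $L_j\le\ell_j(x,c)\le1.25L_j$. The last term of \eqref{eq:length} is the code of Example~\ref{ex:code}. The middle term is needed only for Theorem~\ref{thm:sdc}. The pattern of connections is that of a butterfly network, or of a finite piece of a Diestel--Leader graph \cite{dl}, with branching numbers that vary by level.

Every port of the cell of level $H+1$ meets exactly one wire, so all degrees are at most three. A \emph{cap} is a complete graph on four vertices with one edge subdivided. To each vertex of degree $i<3$ attach $3-i$ caps, each by one edge to its subdividing vertex. The result is our $3$-regular graph $G$. From now on a cell includes the caps attached to its vertices. Let $s_j$ be the number of vertices of a cell of level $j$, so that $N=s_{H+1}$.

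Two quantities govern the construction:
\begin{equation}\label{eq:mR}
m_j=\frac{\lambda^jB_j}{A_j},\qquad R=\sum_{j=1}^{H+1}\frac{\lambda^j}{B_j}.
\end{equation}
The first measures the share of the vertices that lie on wires of level $j$. The second measures the noise that remains after averaging. Let $M$ be an upper bound on $\sum_{j=1}^{H+1}m_j$. In Lemmas~\ref{lem:geometry} and~\ref{lem:order} and Proposition~\ref{prop:decode}, constants depend only on $\lambda$, $\Lambda$ and $M$, except where stated. The symbol $\asymp$ denotes equality up to constant factors.

\begin{lemma}\label{lem:geometry}
The graph $G$ has the following properties.
\begin{enumerate}
\item[(a)] A cell of level $j$ is connected and has diameter at most $6L_j$.
\item[(b)] We have $s_j\asymp QA_j$ for $1\le j\le H+1$. For $1\le k\le H$, the fraction of vertices that lie in no cell of level $k$ is at most $C\sum_{j>k}m_j$.
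\item[(c)] Let $f$ be nondecreasing, with $f(r)\ge r$ and $f(2r)\le C_0f(r)$ for $r\ge1$. If $QA_j\le C_0f(L_j)$ for $1\le j\le H$, then $G$ has growth $O(f)$, with a constant that also depends on $C_0$.
\end{enumerate}
\end{lemma}

\subsection{Impact of the Cycles on the Spreading Order}

Fix $1\le k\le H$ and a source that lies in a cell of level $k$. For $j\ge k$, let $K_j$ be the cell of level $j$ that contains the source. For $j>k$, let $x_j$ be the number of $K_{j-1}$ among the children of $K_j$. Although $G$ has many cycles, the infection is likely to climb through these cells as it would through a tree.

\begin{lemma}\label{lem:order}
There is an event $\mathcal E$ of probability at least $1-C\lambda^{-2k}$ on which the following hold for all $k<j\le H+1$.
\begin{enumerate}
\item[(a)] Every vertex of $K_{j-1}$ is infected by time $0.1L_j$, along a path inside $K_{j-1}$. Two vertices of the same top hub of $K_{j-1}$ are infected within time $\delta_j/10$ of each other.
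\item[(b)] Every vertex of a top hub of $K_j$ is infected at a time in $[0.9L_j,1.5L_j]$. Its infection path runs inside $K_{j-1}$, then along the wire from $K_{j-1}$ to that hub, and then inside the hub.
\item[(c)] No other child of $K_j$ has an infected vertex before time $1.8L_j$.
\end{enumerate}
\end{lemma}

\section{Algorithm for Regular Graphs with Nested Cycles}

\subsection{Message-passing Algorithm}

Let $K$ be a cell of level $j\le H$, and let $y\in Y_{H+1}$. The \emph{ray} of $K$ with word $y$ is the following path. It starts at exit port $y_{j+1}$ of the top hub $y_1\cdots y_j$ of $K$, follows the wire to the next hub, crosses that hub to exit port $y_{j+2}$, and continues in this way to a hub of level $H+1$. Let $I_K(y)$ be the number of infected vertices on this ray. For a function $g$ on $Y_{H+1}$ and $1\le j\le H$, define
\[
\langle g\rangle_j=\operatorname*{avg}_{y:\ y_j\text{ even}}g(y)-\operatorname*{avg}_{y:\ y_j\text{ odd}}g(y).
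\]
Then $\langle I_K\rangle_j$ is the average lead of the even rays over the odd rays.

\begin{algorithm}[htb]
\caption{Descent to a cell of level $k$}\label{algo}
\begin{algorithmic}
\Require $G$ with its cells and ports, $G_n$, and $k\le H$
\State Step 1: Let $K$ be the unique cell of level $H$.
\State Step 2: For $j=H,H-1,\dots,k+1$, replace $K$ by one of its children. If exactly one child meets $G_n$, take it. Otherwise take a child $x$ that minimizes $|\langle I_K\rangle_j-x\delta_j|$.
\State \textbf{Output:} $K$
\end{algorithmic}
\end{algorithm}

The averages are computed by downward messages. Each top hub of the current cell holds the mean of $I_K$ over the rays that start in it. Once a child is chosen, the hub adds the mean number of infected vertices on the stretch from that child to its own exit ports, and sends the sum down the wire. Each top hub of the child averages the messages it receives. Every wire and hub is scanned a bounded number of times, so for fixed $\Lambda$ the algorithm uses $O(N)$ arithmetic operations.

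Differences of arrival times were used for source location in \cite{pinto}, where observers record them. Here they are read from a single snapshot. Averaging along a flow, with variance controlled by the energy of the flow, is an idea from reconstruction on trees \cite{ekps}.

\begin{proposition}\label{prop:decode}
Let the source be any fixed vertex of a cell of level $k$, where $1\le k\le H$. With probability at least $1-C(1+R/Q)\lambda^{-2k}$, Algorithm~\ref{algo} returns that cell for every $n\le s_H$.
\end{proposition}

\subsection{Detection Performance}

Take $Q$ constant and $A_j\asymp B_j^2$. By \eqref{eq:mR}, both $\sum_j m_j$ and $R$ are then bounded as soon as $\sum_j\lambda^j/B_j$ converges. This allows growth just above quadratic.

\begin{theorem}\label{thm:bounded}
For every $0<\varepsilon\le1$ there is an infinite family of finite connected $3$-regular graphs of growth $O(r^2\ln^{2+\varepsilon}(r+2))$ with the following property. For every $\eta>0$ there is a constant $C_\eta$ such that, for every graph of the family and every $n\le N/2$, one can compute in $O(N)$ operations a connected set of at most $C_\eta$ vertices that contains the uniformly random source with probability at least $1-\eta$. In particular, $p_n(G)$ is bounded away from zero, uniformly in $G$ and $n\le N/2$.
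\end{theorem}

For slower growth, $R$ is unbounded. We compensate by increasing $Q$, which lengthens all the wires.

\begin{theorem}\label{thm:tight}
Fix $1<\alpha\le2$ and $0<\eta<1$. There is a family of connected $3$-regular graphs of growth $O(r^\alpha)$, one for each large $n$, with $2n\le N=O(n)$ and the following property. From the snapshot $G_n$, Algorithm~\ref{algo} returns a connected set that contains the uniformly random source with probability at least $1-\eta$. Its size is $O(n^{1/\alpha-1/2})$ if $\alpha<2$, and $O(\ln n)$ if $\alpha=2$. For $\alpha<2$ these graphs satisfy
\[
p_n(G)\asymp n^{1/2-1/\alpha}.
\]
\end{theorem}

Remark: Theorem~\ref{thm:converse} is therefore tight up to a constant factor for every $1<\alpha<2$, even among $3$-regular graphs. Since the returned sets are connected, their sizes also bound the hop error of any vertex chosen from them.

\subsection{Comparison with Statistical Distance Centrality}

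\begin{theorem}\label{thm:sdc}
Fix $0<\eta<1$, and consider the graphs and snapshot sizes of Theorem~\ref{thm:bounded}, or those of Theorem~\ref{thm:tight} for this $\eta$. Put $r_n=\sqrt n/\ln^{1+\varepsilon/2}n$ in the first case and $r_n=n^{1/\alpha}$ in the second. There is $c>0$ such that, for all large $n$, with probability at least $1-\eta$ every weighted distance center and every Jordan center is at least $c\,r_n$ hops from the uniformly random source.
\end{theorem}

Remark: No choice of coefficients in $[1/2,1]$ repairs the statistical distance center on these graphs, even if the choice uses full knowledge of $G$. On the graphs of Theorem~\ref{thm:bounded}, its detection probability tends to zero as $n$ grows, while that of the ML estimator does not.

\section{Conclusion}

Among finite bounded-degree graphs of growth $O(r^\alpha)$ with $1<\alpha<2$, the best possible probability of detecting a uniformly random source has order $n^{1/2-1/\alpha}$. It can be constant at growth $r^2\ln^{2+\varepsilon}r$. The graphs that show this store the source in differences between infection fronts, and the statistical distance center loses a polynomial factor on them. They are designed for the purpose and their constants are large, so they do not contradict the experiments of \cite{ytf}. We have not determined the exact logarithmic factor at the threshold. Our guarantees also exclude a small fraction of sources, namely those on long wires. It would be interesting to know the slowest growth that permits bounded confidence sets for every source.

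\appendices
\section{Proofs of the Theorems and Lemmas}

\subsection{Proof of Lemma~\ref{lem:tv}}
\begin{proof}
Let $\kappa=T(u,v)\le\tau_{uv}$ and $\xi=\min\{1/2,\,2\kappa/t\}$. Put $\phi(s)=s$ for $s\le\kappa$, and $\phi(s)=\kappa+(1-\xi)(s-\kappa)$ for $s>\kappa$. Consider the growing set
\begin{equation}\label{eq:U}
U(s)=\{z:T(u,z)\le\phi(s)\}\cup\{z:T(v,z)\le s-\kappa\}.
\end{equation}
Let $z_1=u,z_2,\dots$ be the vertices in the order in which they join $U$. Let $\widetilde P$ be the law of $\{z_1,\dots,z_n\}$.

\emph{Step 1: $\widetilde P$ is close to $P_v$.} Suppose that $\kappa\le t/4$ and $t_n(v)\ge t$, and take $s=\kappa+t_n(v)$. The second set in \eqref{eq:U} is the snapshot of size $n$ from $v$. Since $\xi t=2\kappa$, every $z$ in the first set satisfies
\[
T(v,z)\le\kappa+\phi(s)=2\kappa+(1-\xi)t_n(v)\le t_n(v).
\]
Hence $U(s)$ equals that snapshot. By Markov's inequality,
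\begin{equation}\label{eq:step1}
\|\widetilde P-P_v\|\le 4/t+\Pr(t_n(v)<t).
\end{equation}

\emph{Step 2: the law of one transition.} Fix a possible value of $(z_1,\dots,z_i)$ with $i<n$. Let $S=\{z_1,\dots,z_i\}$, and condition on the weights of the edges inside $S$. Define $T^S,\kappa^S,\phi^S,U^S$ as above, using only paths inside $S$. If $v\notin S$, take $\kappa^S=\infty$ and $\phi^S(s)=s$. For an edge $e$ that leaves $S$ from $y\in S$, put
\[
\pi_e(s)=\max\{\phi^S(s)-T^S(u,y),\ s-\kappa^S-T^S(v,y)\},
\]
omitting the second term if $v\notin S$. Let $s^*$ be the first time at which $\pi_e(s)\ge\tau_e$ for some such edge.

If $\kappa^S<s^*$, then every path from $u$ that leaves $S$ has weight greater than $\kappa^S$, so $\kappa=\kappa^S$. Otherwise both $\kappa$ and $\kappa^S$ are at least $s^*$. In either case $\phi=\phi^S$ on $[0,s^*]$. By considering the first edge on which a path leaves $S$, we see that $U(s)=U^S(s)$ for $s<s^*$. At time $s^*$, the outer end of the edge that attains $s^*$ joins $U$.

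Let $s'$ be the time at which $U^S$ becomes $S$. The process $U$ begins with $z_1,\dots,z_i$ exactly when $U^S$ does and $\tau_e>\pi_e(s')$ for every edge $e$ leaving $S$. Condition on this event as well. Since $\pi_e(s')\ge0$, the differences $\tau_e-\pi_e(s')$ are independent exponentials of mean one. On $[s',\infty)$ the functions $\pi_e$ are now deterministic and piecewise linear. Their slopes equal $1$ if $v\notin S$. If $v\in S$, then $\xi$ is determined by the conditioning, and the slopes lie in $[1-\xi,1]$. The next vertex almost surely joins through a unique edge, and this edge is $e$ with probability
\[
\int_{s'}^\infty\pi_e'(s)\exp\Big(-\sum_{e'}\big(\pi_{e'}(s)-\pi_{e'}(s')\big)\Big)\,ds.
\]
If $q$ edges leave $S$, then $\pi_e'/\sum_{e'}\pi_{e'}'$ lies between $(1-\xi)/q$ and $1/((1-\xi)q)$. So does this probability. It equals $1/q$ if $v\notin S$.

\emph{Step 3: $\widetilde P$ is close to $P_u$.} By Step 2, the conditional law of $z_{i+1}$ has a density in $[1-\xi,1/(1-\xi)]$ with respect to the $\mathsf{SI}$ transition law from $S$. A variable with mean one and values in $[a,b]$ has variance at most $(1-a)(b-1)$. Hence the $\chi^2$ divergence, and with it the Kullback--Leibler divergence, is at most $\xi^2/(1-\xi)\le2\xi^2$. It is zero if $v\notin S$.

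Convexity lets us average over the weights inside $S$. By the chain rule, the divergence of the law of $(z_1,\dots,z_n)$ from that of the $\mathsf{SI}$ order started at $u$ is at most
\[
2n\,\mathbb E\xi^2\le 8n\,\mathbb E\tau_{uv}^2/t^2=16n/t^2.
\]
Pinsker's inequality gives $\|\widetilde P-P_u\|\le\sqrt{8n}/t$. Add \eqref{eq:step1} and use $\sqrt8+4<7$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:converse}}
\begin{proof}
The snapshot from $v$ leaves the ball of radius $r$ about $v$. So $t_n(v)$ is at least the weight of some path of $r$ edges starting at $v$. A given such path has weight below $t$ with probability at most $t^r/r!$. With $t=r/(2\mathrm e\Delta)$ we get
\[
\Pr(t_n(v)<t)\le(\Delta t)^r/r!\le2^{-r}\le1/r.
\]
By Lemma~\ref{lem:tv}, $\|P_u-P_v\|\le40\Delta\sqrt n/r$ for every edge $uv$.

Let $|S|=n<N$. The function $v\mapsto P_v(S)$ vanishes outside $S$. Following a path from a maximizer to a vertex outside $S$ gives
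\[
\max_vP_v(S)\le\sum_{uv\in E(G)}|P_u(S)-P_v(S)|.
\]
Summing over $S$ in \eqref{eq:pn} yields $p_n(G)\le\frac2N\sum_{uv\in E(G)}\|P_u-P_v\|$. There are at most $\Delta N/2$ edges, which proves the bound. Under growth $O(r^\alpha)$ and for large $n$, we may take $r\asymp n^{1/\alpha}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:geometry}}
\begin{proof}
(a) A hub has at most $2\Lambda$ vertices, and a cap lies within three hops of the vertex that carries it. From any vertex of the cell we can descend to a hub of level $0$. From there we can climb to a fixed vertex of the top hub $0\cdots0$, always using exit port $0$. Each of these two walks has length at most
\[
3+2\Lambda(j+1)+1.25\sum_{i=1}^jL_i\le1.5L_j.
\]
So every vertex is within $3L_j$ of the fixed vertex.

(b) Let $u_i$ count the vertices of a cell of level $i$ that lie in none of its children. Then $u_0\le C$. For $i\ge1$ the cell has $a_iB_i$ wires of level $i$ and $B_i$ top hubs, so $u_i\asymp B_iL_i=QA_im_i$. Moreover,
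\[
s_j=A_j\sum_{i=0}^ju_i/A_i .
\]
Since $m_1\ge1/\Lambda$ and $\sum_i m_i\le M$, we get $s_j\asymp QA_j$. The vertices outside the cells of level $k$ number $A_{H+1}\sum_{i>k}u_i/A_i\le CN\sum_{i>k}m_i$.

(c) If $2r\ge L_{H+1}$, then $N\le CQA_H\le Cf(2r)$. Otherwise let $j\ge1$ be least with $2r<L_j$. Delete the interiors of the wires of level at least $j$, with their caps. The remaining components are the cells of level $j-1$ and the hubs of level at least $j$, with their caps. They are at mutual distance at least $L_j$, so a ball of radius $r$ meets at most one of them.

If the ball meets no component, or meets a component that consists of one hub and its caps, then it has at most $Cr$ vertices. This covers $j=1$. Otherwise $j\ge2$, and the ball lies in a cell of level $j-1$ together with its outgoing wires and their caps. It is then inside one cell of level $j$, and
\[
s_j\le CQA_{j-1}\le Cf(L_{j-1})\le Cf(2r).\qedhere
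\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:order}}
\begin{proof}
Let $\mathcal E$ be the event that the following hold.
\begin{itemize}
\item For $k<j\le H+1$, every vertex of $K_{j-1}$ is joined to the source by a path in $K_{j-1}$ of weight at most $0.1L_j$.
\item For $k<j\le H+1$, every wire of level $j$ in $K_j$ has weight in $[0.9L_j,1.3L_j]$.
\item For $k\le j\le H+1$, every top hub of $K_j$ has total weight at most $\delta_j/10$.
\end{itemize}
For the first condition, use fixed paths with at most $6L_{j-1}<L_j/20$ edges. A wire has between $L_j$ and $1.25L_j$ edges, and a hub has fewer than $2\Lambda$. By Chernoff's bound, each single requirement with index $j$ fails with probability at most $C\exp(-cL_j)$. There are at most $3s_j\le CQ\Lambda^j\le CL_j^C$ such requirements. Hence
\[
\Pr(\mathcal E^{\mathrm c})\le\sum_{j\ge k}CL_j^C\exp(-cL_j)\le C\lambda^{-2k}.
\]

Assume $\mathcal E$, and consider self-avoiding paths from the source. To leave $K_{j-1}$ and then return to it, or to reach a top hub of $K_j$, a path must cross a whole wire of level $j$ in $K_j$. This takes time at least $0.9L_j$. Together with the first and third conditions, this proves (a) and the lower bound in (b).

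The route described in (b) takes time at most $(0.1+1.3+0.1)L_j$. A path to a top hub of $K_j$ that is not of this form must cross a second whole wire after the first. So must any path to another child of $K_j$. The second wire has level $j$ in $K_j$ or level $j+1$ in $K_{j+1}$. Such a path therefore takes time at least $1.8L_j$, which proves (b) and (c).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:decode}}
\begin{proof}
Fix $k<j\le H$.

\emph{Step 1: a martingale.} The rays of $K_{j-1}$ enter each hub of level at least $j$ that they visit through only one wire. Their union is thus a forest, rooted at the exit ports of the top hubs of $K_{j-1}$ and directed away from the roots. It shares no edge with $K_{j-1}$.

Let $\sigma(y)$ be the least weight of a path inside $K_{j-1}$ from the source to the start of ray $y$. For an edge $e$ of that ray, let $\sigma_e$ be $\sigma(y)$ plus the weight of the part of the ray before $e$. This value is the same for all rays through $e$. Define
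\begin{align*}
X_e(t)&=\one\{\sigma_e+\tau_e\le t\}-\min\{\tau_e,(t-\sigma_e)^+\},\\
X(t)&=\sum_e\theta_eX_e(t),\qquad\theta_e=\langle\one\{e\text{ is on ray }y\}\rangle_j.
\end{align*}
These definitions do not assume $\mathcal E$. Given the weights inside $K_{j-1}$, they describe a process on the forest in which the clock of $e$ starts at $\sigma_e$ and rings at rate one. Each $X_e$ is the compensated indicator of that ring. Hence $X$ is a martingale with $X(0)=0$ and $X(\infty)=\sum_e\theta_e(1-\tau_e)$.

An edge in a wire or hub of level $i$ lies on at most a fraction $1/B_i$ of the rays, so $|\theta_e|\le2/B_i$. The forest has at most $2B_iL_i$ such edges. Therefore
\[
\mathbb EX(\infty)^2=\sum_e\theta_e^2\le8\sum_{i=j}^{H+1}\frac{L_i}{B_i}\le8QR.
\]
Doob's maximal inequality gives
\begin{equation}\label{eq:doob}
\Pr\Big(\sup_t|X(t)|\ge\frac{\delta_j}4\Big)\le\frac{128QR}{\delta_j^2}\le C\,\frac RQ\,\lambda^{-2j}.
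\end{equation}
From now on, assume that $\mathcal E$ holds and that the event in \eqref{eq:doob} fails for every $k<j\le H$. This has the probability claimed in the proposition.

\emph{Step 2: one step of the descent.} Let $n\le s_H$, and let $t$ be the time of the $n$th infection. Suppose that the algorithm has reached $K_j$. The child $K_{j-1}$ contains the source, so the algorithm is right if only one child meets $G_n$.

Otherwise $t\ge1.8L_j$ by Lemma~\ref{lem:order}(c). Then $K_{j-1}$ and all top hubs of $K_j$ are infected. Also $t\le0.1L_{H+1}$, because $K_H$ has at least $n$ vertices and is fully infected by that time. So no ray is infected to its end.

Apply Lemma~\ref{lem:order}(a) at level $j$, and Lemma~\ref{lem:order}(b) at the levels $j,\dots,H+1$. They show that the start of ray $y$ is infected at time $\sigma(y)$, and that the far end of each edge $e$ of the forest is infected at time $\sigma_e+\tau_e$. Along a ray that is started but not finished, the terms $\min\{\tau_e,(t-\sigma_e)^+\}$ add up to $t-\sigma(y)$. Thus
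\[
I_{K_{j-1}}(y)=1+t-\sigma(y)+\sum_{e\text{ on ray }y}X_e(t),
\]
and so $\langle I_{K_{j-1}}\rangle_j=X(t)-\langle\sigma\rangle_j$.

Pair each word having $y_j$ even with the word obtained by increasing $y_j$ by one. Paired rays start in the same top hub of $K_{j-1}$, so $|\langle\sigma\rangle_j|\le\delta_j/10$. It follows that $|\langle I_{K_{j-1}}\rangle_j|<\delta_j/2$.

Finally, ray $y$ of $K_{j-1}$ consists of a fully infected wire, a fully infected part of a hub, and ray $y$ of $K_j$. Hence
\[
I_{K_{j-1}}(y)=\ell_j(x_j,y_j)+g(y_{j+1})+I_{K_j}(y),
\]
where $g(c)$ is the distance in a hub of level $j$ from entry port $x_j$ to exit port $c$. The term $g(y_{j+1})$ does not depend on $y_j$. By \eqref{eq:length},
\[
\langle I_{K_j}\rangle_j=x_j\delta_j+\langle I_{K_{j-1}}\rangle_j.
\]
The algorithm therefore chooses child $x_j$. Downward induction on $j$ completes the proof.
\end{proof}

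\subsection{Proofs of Theorems~\ref{thm:bounded} and~\ref{thm:tight}}

In each case $\lambda\ge256$ is an integer and $\Lambda=16\lambda^2$. We give real targets $A_j^*,B_j^*$ for $0\le j\le H$, with $A_0^*=B_0^*=1$, and round them down to powers of two to obtain $A_j,B_j$. Consecutive ratios will lie in $[256,8\lambda^2]$ for $A^*$ and in $[2,8\lambda^2]$ for $B^*$. The resulting $a_j,b_j$ are then powers of two in the required ranges. Note that $m_{H+1}=\lambda m_H$.

By Lemma~\ref{lem:geometry}(b) and Proposition~\ref{prop:decode}, for $n\le s_H$ the output of Algorithm~\ref{algo} misses a uniformly random source with probability at most
\begin{equation}\label{eq:fail}
C\sum_{j>k}m_j+C(1+R/Q)\lambda^{-2k}.
\end{equation}
The output is connected and has $s_k\le CQ\Lambda^k$ vertices. In each case below, $\lambda$, $\Lambda$ and $M$ are independent of $H$ and $k$, and hence so is $C$.

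\begin{proof}[Proof of Theorem~\ref{thm:bounded}]
Take $\lambda=256$, $Q=80\Lambda$ and
\[
B_j^*=\lambda^j(j+1)^{1+\varepsilon/2},\qquad A_j^*=(B_j^*)^2.
\]
Both $m_j$ and $\lambda^j/B_j$ have order $(j+1)^{-1-\varepsilon/2}$, so $M$ and $R$ are bounded. Also $QA_j\le L_j^2\ln^{2+\varepsilon}(L_j+2)$, and Lemma~\ref{lem:geometry}(c) gives the growth.

Since $m_{H+1}\to0$, Lemma~\ref{lem:geometry}(b) gives $s_H\ge N/2$ for all large $H$. These values of $H$ form our family. The bound \eqref{eq:fail} is $O(k^{-\varepsilon/2})$, so we can fix $k$ that makes it at most $\eta/2$. The output then has bounded size. The finitely many graphs with $H<k$ can be returned whole. The last assertion follows from \eqref{eq:list}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
Let $k$ be a constant to be chosen, and let $H\ge k$.

For $\alpha<2$, put $\beta=3-2/\alpha\in(1,2)$, and note that
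\begin{equation}\label{eq:beta}
\beta-\alpha=(2-\beta)(\alpha-1)>0.
\end{equation}
Choose $\lambda\ge256$ with $\lambda^{\beta-1}\ge4$ and $\lambda^{2-\beta}\ge4$. Take $Q=80\Lambda\lceil\lambda^{(2-\beta)H}\rceil$ and
\[
A_j^*=\lambda^{\beta j},\qquad B_j^*=\lambda^{(\beta-1)j}\,2^{-\min\{j,\,H+k-j\}}.
\]
Then $m_j\le C(2^{-j}+2^{j-H-k})$. So $M$ is bounded and $\sum_{j>k}m_j\le C2^{-k}$. Moreover,
\[
R\le C\sum_{j=1}^H\lambda^{(2-\beta)j}2^{H+k-j}\le C2^kQ.
\]
By \eqref{eq:beta}, for $j\le H$ we have
\[
QA_j/L_j^\alpha\le\lambda^{(\beta-\alpha)H}Q^{1-\alpha}\le1,
\]
which gives growth $O(r^\alpha)$. Finally $s_H\asymp N\asymp\lambda^{2H}$, and hence $Q\asymp N^{1-\beta/2}=N^{1/\alpha-1/2}$.

For $\alpha=2$, take $\lambda=256$, $Q=80\Lambda H$ and
\[
A_j^*=\lambda^{2j}\min\{2^j,2^kH\},\qquad B_j^*=\lambda^j.
\]
Now $m_j\le C(2^{-j}+2^{-k}/H)$. Again $M$ is bounded and $\sum_{j>k}m_j\le C2^{-k}$. Also $R=H+\lambda\le Q$. The inequality $QA_j\le2^kL_j^2$ gives growth $O(r^2)$. For fixed $k$ and large $H$ we have $s_H\asymp N\asymp H^2\lambda^{2H}$, and hence $Q\asymp\ln N$.

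In both cases \eqref{eq:fail} is $O(2^{-k})$. Fix $k$ that makes it at most $\eta/2$. Given a large $n$, take the least $H\ge k$ whose graph has $s_H\ge2n$. The orders computed above show that $N=O(n)$. The output has $O(Q)$ vertices, as claimed. For $\alpha<2$, the lower bound on $p_n(G)$ follows from \eqref{eq:list}, and the upper bound from Theorem~\ref{thm:converse}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sdc}}
\begin{proof}
\emph{Step 1: a deterministic claim.} Let $K$ be a cell of level $1\le j\le H$, and suppose that the cell of level $j+1$ containing it lies in $G_n$. We claim that no center of either kind lies in a child $x\ne0$ of $K$. The argument applies to distances in $G_n$ and in $G$.

Let $v$ lie in child $x$, and let $v'$ be its copy in child $0$. Let $W$ consist of child $x$ and the interiors of its outgoing wires, with their caps. The $a_j$ sets of this form are disjoint subsets of $G_n$, and their sizes differ by a factor of at most two. So $|W|\le2n/a_j\le n/128$.

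Let $u\in G_n\setminus W$. A shortest path from $v$ to $u$ runs inside child $x$ and then along a wire to a top hub of $K$. Copy this initial part into child $0$. By \eqref{eq:length}, the copied wire is shorter by at least $L_j/8$, and it ends in the same hub. Therefore
\[
d(v',u)\le d(v,u)-L_j/8+2\Lambda\le d(v,u)-L_j/10.
\]
For $u\in W$, Lemma~\ref{lem:geometry}(a) gives $d(v',u)\le6L_j$. Moving from $v$ to $v'$ thus changes the weighted sum of distances by at most
\[
6L_j\cdot\frac n{128}-\frac12\cdot\frac{L_j}{10}\cdot\frac{127n}{128}<0.
\]
So $v$ is not a weighted distance center. Moreover, $G_n$ contains a hub of level $j+1$, which is at distance at least $L_{j+1}>6L_j$ from $v$. The same two estimates then give $\max_u d(v',u)<\max_u d(v,u)$. So $v$ is not a Jordan center.

\emph{Step 2: the position of the source.} Take $k$ as fixed in the preceding proofs, so that \eqref{eq:fail} is at most $\eta/2$. With probability at least $1-\eta/2$, the source lies in a cell of level $k$ and $\mathcal E$ holds. Fix an integer $h\ge1$ with $256^{-h}\le\eta/2$.

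Let $J$ be the largest index with $s_{J+2}\le n$. Then $J+2\le H$ and $n<s_{J+3}$. Since $s_j\le CQ\Lambda^j$ and $n/Q\to\infty$, we have $J\ge k+h+1$ for large $n$.

The cell $K_{J+1}$, the interiors of its outgoing wires and their caps together have fewer than $s_{J+2}$ vertices. So $G_n$ meets a top hub of $K_{J+2}$. On $\mathcal E$, parts (a) and (b) of Lemma~\ref{lem:order} then show that $K_{J+1}\subseteq G_n$.

Given that the source lies in a cell of level $k$, the indices $x_j$ with $j>k$ are independent and uniform. Except with probability $256^{-h}\le\eta/2$, some $j$ with $J-h<j\le J$ has $x_j\ne0$. By Step 1, every center then lies outside $K_{j-1}$. The source lies in $K_{j-2}$, so every path from it to a center crosses a whole wire of level $j-1$. The error is therefore at least $L_{J-h}=\lambda^{-h-3}L_{J+3}$.

Let $f$ be the growth function of the family. The preceding proofs give $QA_j\le Cf(L_j)$ for $1\le j\le H+1$. Hence $n<s_{J+3}\le Cf(L_{J+3})$, which implies $L_{J+3}\ge c\,r_n$.
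\end{proof}

\end{document}
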